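# Iterated Information Relaxations and Geometric Convergence in Stochastic Dynamic Programs

Claude

*Autonomous unpublished manuscript*

An information relaxation bound for a stochastic dynamic program can generate the penalty for a second bound, the second can generate the penalty for a third, and so on. This iteration is known to reach the optimal value after about as many steps as there are periods. We determine its worst-case speed.

We consider finite-horizon problems with $N$ feasible action sequences and arbitrary exogenous uncertainty. Let $d\le\log_2N$ be the Strahler number of the tree of action sequences. With exact conditional expectations and any information relaxation, $k$ iterations multiply a uniform bound on the duality gap by at most the probability of getting fewer than $d$ heads in $k$ tosses of a fair coin. This factor is $2^{-k}$ for optimal stopping, whatever the horizon. Convergence remains geometric when total rewards have only finite fourth moments.

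The bound has the right order for every set of action sequences. With total rewards in $[0,1]$, the worst-case number of perfect information iterations needed for accuracy $\varepsilon\le1/16$ is within absolute constant factors of $\min\{H,\ d+\log_2(1/\varepsilon)\}$, where $H$ is the largest number of successive decisions. For bounded rewards we also derive near-optimal policies from the iterates and give a simulation version. We apply the results to adaptive inventory control and option pricing.

*Subject classifications:* dynamic programming; duality; inventory control; option pricing.

## 1. Introduction

Brown, Smith, and Sun (2010), hereafter BSS, bound the value of a stochastic dynamic program (DP) by showing the decision maker (DM) part or all of the future and charging a penalty for its use. Their approach generalizes the option-pricing duals of Rogers (2002) and Haugh and Kogan (2004). The bound is exact if the penalty is generated by the optimal value function. Because that function is unknown, penalties are usually designed by hand. BSS close by asking how penalties and policies might be improved systematically, and which kinds of problems suit the method.

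One systematic procedure is built into their theory. The dual bounds for all subproblems form a new approximate value function, which generates a new penalty. Chen and Glasserman (2007) studied this *dual iteration* for optimal stopping. Chen, Ma, Liu, and Yu (2024) developed it for general DPs and showed that it improves monotonically and is exact after $T+1$ steps in a $T$-period problem.

That guarantee is no better than the one for backward recursion. Each step adds layers of nested conditional expectations, so the important question is how close the iteration gets after far fewer than $T$ steps.

The answer depends on the shape of the tree of feasible action sequences. Designate a default action at each decision point, and call any other action an *intervention*. The Strahler number $d$ is the largest number of interventions in a feasible sequence, when the defaults are chosen to make this number as small as possible. An American option has $d=1$, and an option with $m$ exercise rights has $d\le m$. A DP with $N$ action sequences has $d\le\log_2N$.

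Let $B_n$ denote the number of heads in $n$ tosses of a fair coin. Take total rewards in $[0,1]$, and start from the unpenalized perfect information bound. We show that for every finite set of action sequences,

$$\mathbb P(B_d>k)\ \le\ \text{worst-case gap after }k\text{ iterations}\ \le\ \mathbb P(B_k<d).$$

The worst-case gap thus collapses between roughly $d/2$ and $2d$ iterations, and then decays geometrically. The upper bound is at most $(N/2)(3/4)^k$ and holds for imperfect information relaxations too. It needs no Markov property, discounting, convexity, or bound on the dimension of the uncertainty. The iteration has no tuning parameters and does not need to know $d$.

The closest earlier rate result is that of Chen and Goldberg (2018). For optimal stopping with payoffs in $[0,1]$, they give a different dual expansion whose error after $k$ terms is at most $1/(k+1)$, and they show that this order is tight for their expansion. They note that earlier iterative methods, including that of Chen and Glasserman, lacked such guarantees, and they ask whether any can be proved. Our result gives a geometric rate for that method and covers general DPs.

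Several other schemes have accuracy guarantees. Chen (2021) extends the Chen–Goldberg expansion to problems such as multiple stopping with a bounded number of stops. Cetin et al. (2025) use gradient methods for online packing. AmaniHamedani et al. (2026) give a primal-dual iteration for stopping with relative error $\varepsilon$. In these last two papers the iteration bounds grow polynomially in $1/\varepsilon$, and the error criteria differ from ours.

The central step in our proof is a threshold argument in the tradition of prophet inequalities for bounded rewards (Hill and Kertz 1983), which Chen and Goldberg also use. Strahler numbers originate in hydrology (Strahler 1957). Esparza et al. (2014) survey their other uses, including the analysis of Newton's method for polynomial fixed-point equations.

Section 2 presents the framework and the results. Sections 3 and 4 apply them to the two models studied by BSS, and §5 concludes. The main bound is proved in the text, and the remaining proofs are in the appendix.

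## 2. The Basic Framework and Results

### 2.1. General Framework

Periods are indexed by $t=0,\dots,T$. The DM's information is a filtration $\mathbb F=(\mathcal F_0,\dots,\mathcal F_T)$ on $(\Omega,\mathcal F,\mathbb P)$, with $\mathcal F_0$ trivial. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal F_t$. As in BSS, the measure $\mathbb P$ does not depend on the actions.

The set $A$ of feasible action sequences $\mathbf a=(a_0,\dots,a_T)$ has $N<\infty$ elements. We assume that there is no choice in period $T$, which can always be arranged by appending a period.

A *node* of period $t$ is a prefix $x=(a_0,\dots,a_{t-1})$ of a feasible sequence. The root is $\varnothing$, and the complete sequences are the *leaves*. We write $A(x)$ for the actions feasible at $x$ and $xa$ for the resulting child. In any formula involving $x$, the letter $t$ denotes its period.

Action $a$ at node $x$ earns an integrable, $\mathcal F_t$-measurable reward $r(x,a)$. The total reward is $r(\mathbf a)$, and its *spread* is the random variable
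$$R=\max_{\mathbf a\in A}r(\mathbf a)-\min_{\mathbf a\in A}r(\mathbf a).$$
The value function vanishes at the leaves and satisfies
$$V(x)=\max_{a\in A(x)}\{r(x,a)+\mathbb E_t[V(xa)]\}.\tag{1}$$

Two numbers describe the shape of $A$. The *height* $H(x)$ is the largest number of nodes with at least two actions on a path from $x$ to a leaf. The *Strahler number* $d(x)$ is zero at a leaf. At any other node, let $m$ be the largest Strahler number among the children. Then $d(x)=m$ if exactly one child attains $m$, and $d(x)=m+1$ otherwise. We put $H=H(\varnothing)$ and $d=d(\varnothing)$.

At each node, fix a *default action* $b(x)$ leading to a child with the largest Strahler number. The other actions are *interventions*. By definition,
$$d(x\,b(x))\le d(x),\qquad d(xa)\le d(x)-1\quad\text{for }a\ne b(x).\tag{2}$$
Hence no sequence has more than $d$ interventions.

No choice of defaults does better. Start at the root and always move to a child with the largest Strahler number, choosing a nondefault one when there is a tie. This path has $d$ interventions. Simple inductions also show that $d\le H$, that $2^d\le N$, and that $d(x)=0$ exactly when no choice remains at or below $x$.

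### 2.2. The Dual Iteration

An *approximate value function* $U$ assigns an integrable $\mathcal F_t$-measurable random variable to each node, and zero to each leaf. Fix an information relaxation, that is, a filtration $\mathbb G$ with $\mathcal F_t\subseteq\mathcal G_t\subseteq\mathcal F$. Perfect information is the case $\mathcal G_t=\mathcal F$.

Following BSS (Proposition 2.2), $U$ generates the penalty
$$z(x,a)=\mathbb E[U(xa)\mid\mathcal G_t]-\mathbb E_t[U(xa)].$$
The relaxed problem has the value function
$$V^{\mathbb G}(x)=\max_{a\in A(x)}\{r(x,a)-z(x,a)+\mathbb E[V^{\mathbb G}(xa)\mid\mathcal G_t]\},\tag{3}$$
which is zero at the leaves. The *dual operator* is $(\mathcal DU)(x)=\mathbb E_t[V^{\mathbb G}(x)]$.

Given any approximate value function $W$, the *dual iteration* is
$$U^0=\mathcal DW,\qquad U^{k+1}=\mathcal DU^k.$$
Thus $U^0$ is the usual BSS bound, and $W=0$ gives the unpenalized bound.

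Define the *gap* and the *slack* of $U$ by
$$\Gamma(x)=U(x)-V(x),\qquad s(x,a)=U(x)-r(x,a)-\mathbb E_t[U(xa)].$$
We call $U$ a *supersolution* if all slacks are nonnegative. Put $J=U-V^{\mathbb G}$. Subtracting (1) and (3) from $U(x)$ gives
$$\Gamma(x)=\min_a\{s(x,a)+\mathbb E_t[\Gamma(xa)]\},\qquad J(x)=\min_a\{s(x,a)+\mathbb E[J(xa)\mid\mathcal G_t]\}.\tag{4}$$
So the gap is the least expected total slack that a nonanticipative DM must pay, and $J$ is the least that a DM with information $\mathbb G$ must pay.

The following facts are known in several settings (Chen and Glasserman 2007, Desai et al. 2013, Brown and Haugh 2017, Chen et al. 2024).

**LEMMA 2.1 (SELF-IMPROVEMENT).** *For any $U$, the function $\mathcal DU$ is a supersolution with gap $\Gamma(x)-\mathbb E_t[J(x)]$. This gap is zero wherever $d(x)=0$. If $U$ is a supersolution, then $V\le\mathcal DU\le U$.*

PROOF. We have $\mathcal DU(x)=U(x)-\mathbb E_t[J(x)]$, which gives the formula for the gap. The slack of $\mathcal DU$ is $s(x,a)+\mathbb E_t[J(xa)]-\mathbb E_t[J(x)]$, which is nonnegative by (4). If no choice remains, $\Gamma(x)$ and $\mathbb E_t[J(x)]$ both equal the expected remaining slack. Finally, (4) shows that every supersolution has $\Gamma\ge0$ and $J\ge0$. ∎

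### 2.3. The Rate of Convergence

By Lemma 2.1, an iteration reduces the gap by the expected slack that the better-informed DM pays. We need to show that this DM cannot avoid almost all of the slack. For a supersolution $U$, let
$$g_j(U)=\max\{\Gamma(x):d(x)\le j\}.$$
This is a nonnegative random variable, and it is nondecreasing in $j$.

**LEMMA 2.2 (THRESHOLD INEQUALITY).** *Let $U$ be a supersolution, let $j\ge1$, and let $x$ be a nonleaf node with $d(x)\le j$. There is a random variable $Y\ge0$ such that $\mathbb E_t[J(x)]\ge\mathbb E_t[Y]$ and, for every constant $y\ge0$,*
$$\Gamma(x)\le y+\mathbb E_t\big[g_{j-1}(U)\,\mathbf 1\{Y\le y\}+g_j(U)\,\mathbf 1\{Y>y\}\big].\tag{5}$$

PROOF. Let $x_t=x,x_{t+1},\dots,x_{T+1}$ be the default path from $x$. The slack paid before reaching $x_u$ is $S_u=\sum_{i=t}^{u-1}s(x_i,b(x_i))$. Define
$$Y=\min\Big\{S_{T+1},\ \min_{t\le u\le T}\ \min_{a\ne b(x_u)}\big[S_u+s(x_u,a)\big]\Big\},$$
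where an empty minimum is $+\infty$. Every continuation of $x$ either follows the default path or leaves it somewhere. Slacks are nonnegative, so its total slack is at least $Y$. This proves the first claim.

Now consider the nonanticipative policy that applies, at $x_u$, the first of these rules that fits.

1. If some intervention $a$ has $S_u+s(x_u,a)\le y$, take it and halt at $x_ua$.
2. If $S_{u+1}>y$, halt at $x_u$.
3. Otherwise take the default action.

The policy also halts on reaching a leaf. By (4), the slack paid so far plus the gap at the current node is a submartingale under any nonanticipative policy. Thus $\Gamma(x)$ is at most the conditional expectation of this sum at the halt. The slack paid before halting is at most $y$.

If rule 2 applies at $x_u$, every term in the definition of $Y$ exceeds $y$. Indeed, rule 1 has failed up to period $u$, and all later terms are at least $S_{u+1}$. Conversely, if $Y>y$, then rule 1 never applies and $S_{T+1}>y$, so rule 2 eventually applies.

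On $\{Y>y\}$ the policy therefore halts on the default path, where by (2) the gap is at most $g_j(U)$. On $\{Y\le y\}$ it halts at a leaf or just after an intervention, where the gap is at most $g_{j-1}(U)$. ∎

Put another way, a gap that is larger than those just off the default path forces $Y$ to be large with substantial probability. The next iteration removes at least the expectation of $Y$.

**THEOREM 2.1 (GEOMETRIC CONVERGENCE).** *Let $\mathbb G$ be any information relaxation and $W$ any approximate value function.*

(i) *If $U^0-V\le\delta$ at every node almost surely, for a constant $\delta$, then at every node and for every $k\ge0$,*
$$0\le U^k-V\le\delta\,\mathbb P(B_k<d)\le\delta\,2^{d-1}(3/4)^k.\tag{6}$$

(ii) *If $\delta_4=\|\max_x(U^0(x)-V(x))\|_{L^4}$ is finite, then*
$$\big\|\max_x(U^k(x)-V(x))\big\|_{L^4}\le\delta_4\,40^{d-1}(0.98)^k.$$

(iii) *In all cases, $U^H=V$.*

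*When $W=0$, we may take $\delta=\|R\|_{L^\infty}$, and $\delta_4\le\frac43\|R\|_{L^4}$.*

PROOF OF (i). Let $U$ be a supersolution with bounded gap, and fix $j\ge1$. Put $\alpha=\|g_{j-1}(U)\|_\infty$ and $\beta=\|g_j(U)\|_\infty$. We claim that
$$\|g_j(\mathcal DU)\|_\infty\le\tfrac12(\alpha+\beta).\tag{7}$$
If $\alpha=\beta$, this follows from $\mathcal DU\le U$.

Otherwise, take a nonleaf node with $d(x)\le j$ and let $e=(\Gamma(x)-\alpha)^+$. By (5),
$$\mathbb P_t(Y>y)\ge\frac{e-y}{\beta-\alpha}.$$
Almost surely this holds for all rational $y\ge0$. By right continuity of the conditional distribution of $Y$, it then holds for all $y\ge0$. Integrating over $[0,e]$ gives $\mathbb E_t[Y]\ge e^2/(2(\beta-\alpha))$. By Lemmas 2.1 and 2.2, the gap of $\mathcal DU$ at $x$ is at most
$$\alpha+e-\frac{e^2}{2(\beta-\alpha)}\le\alpha+\frac{\beta-\alpha}{2}.$$
This proves (7).

Let $\delta_{k,j}=\|g_j(U^k)\|_\infty$. Then $\delta_{k,0}=0$, $\delta_{0,j}\le\delta$, and
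$$\delta_{k+1,j}\le\tfrac12(\delta_{k,j-1}+\delta_{k,j})\qquad(j\ge1).$$
The numbers $\delta\,\mathbb P(B_k<j)$ satisfy this recursion with equality. They equal $0$ when $j=0$, and they equal $\delta$ when $k=0$ and $j\ge1$. Induction gives $\delta_{k,d}\le\delta\,\mathbb P(B_k<d)$. Finally,
$$\mathbb P(B_k<d)\le\mathbb E[2^{d-1-B_k}]=2^{d-1}(3/4)^k.\qquad∎$$

Part (iii) is essentially the finite termination result of Chen et al. (2024). Since $\log_2(4/3)>0.4$, part (i) shows that $\lceil2.5(d+\log_2(1/\varepsilon))\rceil$ iterations reduce the gap bound from $\delta$ to $\varepsilon\delta$. The next theorem shows that no other feature of $A$ can improve the worst case by more than a constant factor.

**THEOREM 2.2 (SHARPNESS FOR EVERY ACTION SET).** *Fix $A$, use the perfect information relaxation, and take $W=0$. Let $\gamma_k$ be the supremum of $U^k(\varnothing)-V(\varnothing)$ over all DPs with action set $A$ and total rewards in $[0,1]$. Then*
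$$\mathbb P(B_d>k)\le\gamma_k\le\mathbb P(B_k<d),\qquad\gamma_k\ge4^{-(k+1)}\ \text{ for }k<H,\qquad\gamma_H=0.$$
*Consequently, for $0<\varepsilon\le1/16$, the least $k$ with $\gamma_k\le\varepsilon$ lies between $\mu/6$ and $3\mu$, where*
$$\mu=\min\{H,\ d+\log_2(1/\varepsilon)\}.$$

### 2.4. Good Policies and Further Properties

The iterates also yield feasible policies. The usual guarantee for acting greedily on an approximate value function multiplies its error by the horizon. A rule modeled on the classical $\varepsilon$-optimal stopping time replaces the horizon by $d$.

**PROPOSITION 2.1 (POLICIES FROM THE DUAL).** *Suppose $0\le U-V\le\delta$ at every node. Consider the policy that takes an intervention with slack at most $\delta$ whenever there is one, and takes the default action otherwise. Its expected reward is at least $V(\varnothing)-2d\delta$.*

PROOF. Define the regret of an action by
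$$\Delta(x,a)=V(x)-r(x,a)-\mathbb E_t[V(xa)]=s(x,a)-\Gamma(x)+\mathbb E_t[\Gamma(xa)].\tag{8}$$
The loss of a nonanticipative policy is its expected total regret. By (8), an optimal action has slack at most $\delta$. So whenever the policy takes the default action, that action is optimal. Each intervention it takes has regret at most $2\delta$, and it takes at most $d$ of them. ∎

Theorem 2.2 concerns the worst rewards for a given action set. Structure in the rewards can make convergence fast even when $d$ is large.

**PROPOSITION 2.2 (PROPERTIES OF THE ITERATION).**

(i) *Suppose the DP is a sum of subproblems that share the same information. That is, $A$ is the product of their action sets, and $r$ and $W$ are the corresponding sums. Then $U^k$ is the sum of the subproblems' iterates.*

(ii) *Suppose $U^0-V\le\delta$ at every node. Suppose also that there are $\mathcal F_t$-measurable integers $\kappa(x)\in\{0,\dots,m\}$ and $\mathcal F_t$-measurable actions $b'(x)$ such that, almost surely, $\kappa(x\,b'(x))\le\kappa(x)$, and $\kappa(xa)<\kappa(x)$ for every $a\ne b'(x)$ with $\Delta(x,a)<2\delta$. Then $U^k-V\le\delta\,\mathbb P(B_k\le m)$.*

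(iii) *If $|W-V|\le\delta'$ at every node, then $U^0-V\le(2T+3)\delta'$.*

Part (ii) says that only near-optimal interventions need to be counted.

Part (iii) bears on the original purpose of the dual approach, which is to certify heuristics. Suppose a heuristic is within $\delta'$ of optimal from every node, and let $W$ be its value function, as in Andersen and Broadie (2004). After $\lceil2.5(d+\log_2(2T+3))\rceil$ iterations, the dual bound certifies that the heuristic is within $2\delta'$ of optimal.

So far all conditional expectations have been exact. The iteration can also be run with estimates, in such a way that their errors add over the iterations and do not compound.

**THEOREM 2.3 (SIMULATION).** *Suppose $\mathbb F$ is generated by a process whose next value can be sampled given any history. Suppose total rewards lie in $[0,1]$ and can be evaluated on any sample path. For $0<\varepsilon\le1/2$, there is an estimator $\hat V$ with $\mathbb E|\hat V-V(\varnothing)|\le\varepsilon$ that uses at most*
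$$\big(2T\ln(2N)/\varepsilon\big)^{C(d+\log_2(1/\varepsilon))}$$
*samples, where $C$ is an absolute constant. The number of other operations exceeds this bound by at most a factor polynomial in $N$ and $T$.*

### 2.5. Summary of Approach

For a DP with a bounded spread, the results suggest the following steps.

- Choose a formulation with few interventions, splitting the problem into subproblems where possible.
- Compute an information relaxation bound with any generating function, possibly zero.
- Use the bound to generate the next penalty, and repeat until (6) gives the desired accuracy.
- Extract a policy by Proposition 2.1.

## 3. Example: Adaptive Inventory Control

### 3.1. The Model

In the inventory model of BSS, the DM orders $a_t$ units at unit cost $c_t$ in periods $t=0,\dots,T-1$. Unmet demand is backordered, and the demand distribution changes over time without being observed. Here we allow any joint process for integer demands and ordering costs.

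We assume zero initial inventory and $0\le c_t\le\bar c$. The holding and backorder costs $h_t$ and $p_t$ lie in $[0,\bar h]$. Total demand is at most $M$, and total orders are capped at $M$.

Let $Q_t$ and $D_t$ be cumulative orders and demands through period $t$. The total cost is
$$\sum_{t<T}\big[c_ta_t+h_t(Q_t-D_t)^++p_t(D_t-Q_t)^+\big]-c_T(Q_{T-1}-D_{T-1}).\tag{9}$$
When $M\ge T$, this formulation has $d=T$, so applying Theorem 2.1 directly gains nothing.

### 3.2. Bounds and Policies

We therefore use the single-unit decomposition (see Muharremoglu and Tsitsiklis 2008). Let $\tau_i\in\{0,\dots,T\}$ be the period in which unit $i$ is ordered, with $\tau_i=T$ meaning never. For $i=1,\dots,M$, charge unit $i$ the cost
$$c_{\tau_i}-c_T\mathbf 1\{D_{T-1}<i\}+\sum_{t<T}\big[h_t\mathbf 1\{\tau_i\le t,\,D_t<i\}+p_t\mathbf 1\{\tau_i>t,\,D_t\ge i\}\big].\tag{10}$$
With $Q_t=\#\{i:\tau_i\le t\}$, we have
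$$(Q_t-D_t)^+\le\#\{i>D_t:\tau_i\le t\},\qquad(D_t-Q_t)^+\le\#\{i\le D_t:\tau_i>t\}.$$
Both are equalities when $\tau_1\le\dots\le\tau_M$. Thus the sum of (10) over units is at least (9), and it equals (9) when units are ordered in sequence. The optimal cost is therefore the sum of the values of $M$ stopping problems.

Each of these problems has $d=1$ and spread at most $\bar c+T\bar h$. Apply the dual iteration to this formulation, with negative costs as rewards and $W=0$. By Proposition 2.2(i) and Theorem 2.1, the lower bound on cost after $k$ iterations is within
$$M(\bar c+T\bar h)\,2^{-k}$$
of the optimum. Applying Proposition 2.1 to each unit gives an ordering policy whose excess cost is at most twice this amount.

Neither guarantee depends on the number of hidden demand distributions or on how quickly the DM learns. Both hold for each of the three relaxations that BSS consider for this model.

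## 4. Example: Option Pricing with Stochastic Volatilities and Interest Rates

### 4.1. American Options

Take the default action to be "do not exercise," so that $d=1$. For a put with strike $K$, nonnegative stock prices, and nonnegative interest rates, discounted payoffs lie in $[0,K]$. Starting with no penalty, Theorem 2.1 gives
$$0\le U^k(\varnothing)-V(\varnothing)\le K\,2^{-k}.$$
This holds for any number of exercise dates and risk factors, whether or not volatility is observed. It covers perfect information, where the iteration is the additive one of Chen and Glasserman (2007). It also covers the BSS relaxation that reveals only volatilities and interest rates.

With a strike of 100 dollars, 14 iterations guarantee an error below one cent. The $1/(k+1)$ bound of Chen and Goldberg (2018) requires about 10,000 terms for the same guarantee.

Call payoffs are unbounded. Theorem 2.1(ii) gives geometric convergence whenever the largest discounted stock price over the exercise dates has a finite fourth moment. With stochastic volatility, this condition restricts the parameters and the maturity.

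### 4.2. Multiple Exercise Rights

Suppose the holder has $m$ exercise rights, each with a discounted payoff in $[0,K]$. There may be waiting periods and finitely many ways to use each right. Payoffs may depend on the whole history of prices and earlier exercises.

Then $d\le m$, and the gap after $k$ iterations is at most $mK\,\mathbb P(B_k<m)$. With three rights and 20 iterations, the last factor is $211/2^{20}$, or about $0.0002$.

## 5. Conclusions

Repeating the BSS penalty construction closes the duality gap geometrically, provided the initial gap is bounded or has a finite fourth moment. For total rewards in $[0,1]$, the worst-case number of perfect information iterations is of order $\min\{H,\ d+\log(1/\varepsilon)\}$ for every finite action set. The method suits problems with few interventions, and sums of such problems, however long the horizon and however complex the uncertainty.

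The results have limits. With a free choice in every period and no structure in the rewards, $d=T$, and Theorem 2.2 shows that order $T$ iterations may be needed. Each iteration requires conditional expectations, and the nested simulation in Theorem 2.3 is a complexity guarantee that we do not expect to be practical. We have not run numerical experiments.

Two questions remain open. The exact worst-case rate per iteration for optimal stopping lies between $1/4$ and $1/2$, and we have not determined it. It would also be useful to carry the binomial bound over to regression-based implementations, where errors are controlled only on average.

## Appendix A. Proofs

### A.1. Remainder of the Proof of Theorem 2.1

*Part (ii).* Let $U$ be a supersolution, write $g_j=g_j(U)$, and take a nonleaf node with $d(x)\le j$, where $j\ge1$. Put
$$\alpha_t=\mathbb E_t[g_{j-1}],\qquad\beta_t=(\mathbb E_t[g_j^2])^{1/2},\qquad e=(\Gamma(x)-\alpha_t)^+.$$
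By (5) and the Cauchy–Schwarz inequality, $e-y\le\beta_t\,\mathbb P_t(Y>y)^{1/2}$.

Where $\beta_t=0$, the gap is already zero. Elsewhere, integrating over $y\in[0,e]$ gives $\mathbb E_t[Y]\ge e^3/(3\beta_t^2)$. The gap of $\mathcal DU$ at $x$ is thus at most
$$\alpha_t+e-\frac{e^3}{3\beta_t^2}\le\alpha_t+\tfrac23\beta_t.$$
Hence $g_j(\mathcal DU)\le\max_t\alpha_t+\frac23\max_t\beta_t$. Apply Doob's maximal inequality to the martingale $\alpha_t$ in $L^4$ and to the martingale $\beta_t^2$ in $L^2$. This gives
$$\|g_j(\mathcal DU)\|_4\le\tfrac43\|g_{j-1}\|_4+\tfrac{2\sqrt2}{3}\|g_j\|_4.$$
We have $g_0(U^k)=0$ and $\frac43\cdot\frac1{40}+\frac{2\sqrt2}{3}<0.98$. Induction on $k$ now gives $\|g_j(U^k)\|_4\le\delta_4\,40^{j-1}(0.98)^k$.

*Part (iii).* We show that $U^k(x)=V(x)$ whenever $H(x)\le k$. Lemma 2.1 covers $H(x)=0$.

Suppose the claim holds for $k$, and let $1\le H(x)\le k+1$. Follow the forced actions from $x$ to the first node $x'$ that offers a choice. The children of $x'$ have zero gap under $U^k$. By (4), the gap of $U^k$ at $x$ is the conditional expectation of the forced slacks plus $\min_as(x',a)$. Every continuation pays at least this sum, so $\mathbb E_t[J(x)]\ge\Gamma(x)$. The next gap is therefore zero.

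*The case $W=0$.* Any two continuations of $x$ differ in reward by at most $R$. Hence $U^0(x)-V(x)\le\mathbb E_t[R]$. The bound for $\delta$ is immediate, and the bound for $\delta_4$ follows from Doob's inequality. ∎

### A.2. Proof of Theorem 2.2

Theorem 2.1 gives the upper bound and $\gamma_H=0$. In both constructions below, all reward is paid in period $T$ and the filtration is generated by independent fair coins. Under perfect information, $J(x)$ is the pathwise minimum of the remaining slack.

*The bound $\mathbb P(B_d>k)$.* From a node with Strahler number $j\ge1$, follow the child with the same number for as long as there is one. We arrive at a node that has two children with number $j-1$. Call it a *guess node*, label those two children heads and tails, and repeat from each. Starting at the root, this selects a set $A'\subseteq A$ of $2^d$ sequences, each passing through exactly $d$ guess nodes.

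A guess in period $t$ is a *mistake* if it differs from a coin revealed in period $t+1$. The reward is 1 if the sequence lies in $A'$ and has at most $k$ mistakes. Otherwise it is 0.

Leaving $A'$ never helps. Within $A'$, every nonanticipative policy makes a number of mistakes distributed as $B_d$. Thus $V(\varnothing)=\mathbb P(B_d\le k)$.

We claim that for $0\le i\le k$, we have $U^i(x)=1$ whenever $x$ is a nonleaf prefix of a sequence in $A'$ with at most $k-i$ mistakes so far. For $i=0$, a clairvoyant DM simply makes no further mistakes.

Suppose the claim holds for $i$, and let $x$ have at most $k-i-1$ mistakes. Consider the continuation that guesses correctly from then on. Each of its actions before period $T$ leads, for either value of the next coin, to a node with at most $k-i$ mistakes. So $U^i$ equals 1 both before and after the action, and the slack is zero. In period $T$ the reward is 1, and the slack is again zero. Hence $J(x)=0$ and $U^{i+1}(x)=U^i(x)=1$.

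It follows that $U^k(\varnothing)=1$, so the gap is $\mathbb P(B_d>k)$.

*The bound $4^{-(k+1)}$.* Let $k<H$. Take a path with at least $k+1$ nodes that offer a choice, and let $x_0,\dots,x_k$ be the first $k+1$ of them. Coin $i$ is revealed in the period after $x_i$. Call $x_i$ *live* if coins $0,\dots,i-1$ are all heads.

The reward is one minus a cost, defined as follows.

- Leaving the path at $x_i$ costs $2^{-(k+1-i)}$ if $x_i$ is live, and 0 otherwise.
- Staying on the path at all of $x_0,\dots,x_k$ costs 1 if all $k+1$ coins are heads, and 0 otherwise.

By backward induction, every action has zero regret. After the DM leaves the path or sees a tail, the reward is determined. From then on every iterate has zero gap and zero slack.

Let $\Gamma^j_i$ be the gap of $U^j$ at $x_i$ when $x_i$ is live. At $x_k$, the optimal expected cost is $1/2$ and the clairvoyant's is $1/4$. Hence $\Gamma^0_k=1/4$.

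For $i<k$, let $\Gamma'$ be the gap of $U^j$ just after staying at a live $x_i$ and seeing heads. Only forced actions, with no new information, separate this node from $x_{i+1}$. Slacks are nonnegative, so (4) gives $\Gamma'\ge\Gamma^j_{i+1}$.

By (8), leaving at $x_i$ has slack $\Gamma^j_i$, and staying has slack $\Gamma^j_i-\Gamma'/2$. A clairvoyant who stays exactly when coin $i$ is a tail pays $\Gamma^j_i-\Gamma'/4$ in expectation. Lemma 2.1 then gives
$$\Gamma^{j+1}_i\ge\Gamma^j_{i+1}/4.$$
Thus $\Gamma^k_0\ge4^{-(k+1)}$. Only forced actions precede $x_0$, so the gap at the root is at least as large.

*The iteration count.* Let $k^*$ be the least $k$ with $\gamma_k\le\varepsilon$, and put $\ell=\log_2(1/\varepsilon)\ge4$. The upper bounds give
$$k^*\le\min\{H,\lceil2.5(d+\ell)\rceil\}\le3\mu.$$
If $k<d/2$, then $\mathbb P(B_d>k)\ge1/2$. Hence $k^*\ge d/2$. If $k^*<H$, then $4^{-(k^*+1)}\le\varepsilon$, so $k^*\ge\ell/2-1\ge\ell/4$. Therefore either $k^*\ge H$ or $d+\ell\le6k^*$. ∎

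### A.3. Proof of Proposition 2.2

(i) The penalty is additive, and the feasible actions at each node form a product. By backward induction, the maximization in (3) separates across subproblems.

(ii) Put $g_j(U)=\max_x\Gamma(x)\mathbf 1\{\kappa(x)\le j\}$ and $g_{-1}=0$. Every iterate has gap in $[0,\delta]$. By (8), an action with regret at least $2\delta$ then has slack at least $\delta$.

Repeat the proof of Lemma 2.2 on the event $\{\kappa(x)\le j\}$, with the adapted defaults $b'$ and a threshold $y<\delta$. Rule 1 can select only actions with regret below $2\delta$, and these lower $\kappa$. So (5) holds for $0\le y<\delta$ and all $j\ge0$.

The proof of (7) needs only thresholds $y<e\le\delta$, so (7) holds for all $j\ge0$. The resulting recursion is bounded by $\delta\,\mathbb P(B_k\le j)$.

(iii) Regrets are nonnegative, so by (8) every slack of $W$ is at least $-2\delta'$. Thus $J\ge-2(T+1)\delta'$, and Lemma 2.1 gives the result. ∎

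### A.4. Proof of Theorem 2.3

Move all rewards to period $T$, which does not change $V(\varnothing)$. We use the perfect information relaxation.

*Step 1: An inexact iteration.* Let $U\le1$ be a supersolution. Suppose each conditional expectation we request is returned as an $\mathcal F_t$-measurable estimate with error at most $\eta$.

Estimate each slack, subtract $\eta$, and take the positive part. This gives $\hat s$ with $(s-2\eta)^+\le\hat s\le s$. Let $\hat J(x)$ be the pathwise minimum of the remaining total of $\hat s$. Let $\hat I(x)$ be the estimate of $\mathbb E_t[\hat J(x)]$, with $\hat I=0$ at the leaves. Define
$$U'(x)=\min\{U(x),\ U(x)-\hat I(x)+2\eta(T+1-t)\}.$$

Since $\hat J(x)\le s(x,a)+\hat J(xa)$, we have
$$\hat I(x)\le s(x,a)+\mathbb E_t[\hat I(xa)]+2\eta.$$
So the second function in the minimum is a supersolution. A minimum of supersolutions is a supersolution, and hence so is $U'$. Also $\hat J\ge J-2\eta(T+1)$, which gives
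$$U'\le\mathcal DU+5\eta(T+1).$$

Start from the supersolution that equals 1 at all nonleaf nodes, and take $k+1$ such steps. After the first step, the gap is at most 1 everywhere. After every step, it is at most $5\eta(T+1)$ wherever $d(x)=0$. Inequality (7) applies to each supersolution along the way. By induction, the final gap is at most
$$\mathbb P(B_k<d)+5\eta(T+1)(k+1).$$
This is at most $\varepsilon/2$ if we choose
$$k=\lceil2.5(d+\log_2(4/\varepsilon))\rceil,\qquad\eta=\frac{\varepsilon}{20(T+1)(k+1)}.$$

*Step 2: A finite scenario tree.* As in sparse sampling (Kearns et al. 2002), consider a random tree in which each history has $n$ independently sampled, equally likely successors. Let $V^n$ be the value function of the DP on this tree.

Let $e_t$ be the expectation of $\max_x|V^n(x)-V(x)|$ at a fixed position of depth $t$, where $x$ ranges over the period-$t$ nodes. There are at most $N$ nodes in each period, and all values lie in $[0,1]$. Hoeffding's bound for the expected maximum of sample-mean errors gives
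$$e_T=0,\qquad e_t\le e_{t+1}+\sqrt{\ln(2N)/(2n)}.$$
With $n=\lceil8T^2\ln(2N)/\varepsilon^2\rceil$, we get $e_0\le\varepsilon/4$.

*Step 3: Estimation on the tree.* Run Step 1 on the sampled tree. It has $2(k+1)$ rounds of estimates. In each round and at each history, average over $m$ independent random continuations within the tree.

There are at most $L=2(k+1)(T+1)Nn^T$ estimates in all. As long as the earlier rounds are accurate, the averaged quantities lie in $[0,T+1]$. Choose
$$m=\big\lceil(T+1)^2\eta^{-2}\ln(8L/\varepsilon)\big\rceil.$$
By Hoeffding's inequality and a union bound, all estimates are within $\eta$ with probability at least $1-\varepsilon/4$. Let $\hat V$ be the final root value, clipped to $[0,1]$. Then
$$\mathbb E|\hat V-V(\varnothing)|\le\varepsilon/2+\varepsilon/4+\varepsilon/4=\varepsilon.$$

*Step 4: Cost.* Generate histories and continuations only when they are needed, and store them for reuse. This does not change the distribution of $\hat V$.

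To compute one round's quantities along a path, we need the earlier rounds' quantities along that path and along at most $(T+1)m$ others. The procedure thus visits at most $(1+(T+1)m)^{2(k+1)}$ paths. Each path needs at most $T$ samples and, in each round, one pass over the at most $N(T+2)$ nodes of the action tree.

Since $d\le T$, the number $m$ is polynomial in $T$, $\ln(2N)$, and $1/\varepsilon$. This gives the stated bounds. ∎
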